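\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tot}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{A Square-Root Law for Locating Errors in\\ Big Data Redistribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A constant number of bits per processor suffices to notice that an all-to-all
exchange among $p$ processors went wrong. We ask how many bits it takes to find
out where. If both ends of each message know their partner, then locating up to
$t\le p^2$ faulty messages takes $\Theta(\sqrt t)$ bits per processor on
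average, with shared randomness and constant failure probability. The lower
bound uses dense exchanges. It holds for arbitrary interactive broadcast
protocols, even if the faults are evenly spread. For parity constraints shared
by a constant number~$d$ of processors, the tight bound is $\Theta(t^{1-1/d})$.
We also prove nearly tight bounds for estimating the number of faults.
\end{abstract}

\section{Introduction}

H\"ubschle-Schneider and Sanders~\cite{HS} showed that the results of sorting,
sum aggregation, and several other distributed operations can be checked with
very little communication. Their checkers return one bit, and if a check fails,
they suggest falling back to a simpler and slower method. However, a failure may
affect only a tiny part of the result. It would then be preferable to find that
part and repair it. We therefore ask: \emph{once a checker has rejected, how
much communication is needed to locate the errors?}

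Our main example is the redistribution phase of sorting, GroupBy, or Join, in
which each of $p$ processing elements (PEs) sends a message to every other PE.
Suppose that at most $t$ of these messages are faulty. Comparing a hash of each
message costs about $p$ hash values per PE. Replacing the checker's hash sum by
a set reconciliation sketch costs about $t$ words per PE.

The right answer is $\sqrt t$ bits. To see where this comes from, arrange the
messages in a $p\times p$ matrix whose rows are known to the senders and whose
columns are known to the receivers. A checksum of a submatrix needs one
contribution from each of its rows and columns, so its cost is the perimeter.
A partition into $t$ squares has total perimeter $\Oh(p\sqrt t)$, and further
subdividing the squares that contain faults gets geometrically cheaper.

Our main contribution is a proof that no protocol does better, however
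nonlinear or interactive it is. The usual method of splitting the PEs into two
parties cannot show this. For $t=p$ evenly spread faults, any two parties can
solve the problem with $\Oh(p\log p)$ bits, and only $\Oh(\log^2p)$ bits need
to pass between a single PE and the rest. The true total is $\Theta(p^{3/2})$.
We instead \emph{hide} about $\sqrt t$ random senders from an observer who
knows the data of all other senders. The hidden PEs are too few to say much
themselves, but their data masks almost everything that the receivers say.

Table~\ref{tbl} lists our results, including the extension to data shared by
$d$ PEs. Its last row shows that it matters whether the origin of each element
is known, as it is to a procedure that observes the redistribution phase, like
the \emph{invasive} checkers of~\cite{HS}. This knowledge is not needed for
checking, but it makes a quadratic difference for locating.

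\begin{table}[t]
\caption{Total communication divided by $p$, in bits, in the blackboard model
with failure probability $1/3$. The number $d\ge2$ of holders is constant, and
$d=2$ for redistribution. The lower bounds in the first three rows use
$\Theta(p^{d-1})$ items per PE.}\label{tbl}
\centering\small
\begin{tabular}{lll}\toprule
\textbf{Task}&\textbf{Range}&\textbf{Bits per PE}\\\midrule
Locate up to $t$ faults&$1\le t\le p^d$&$\Theta(t^{1-1/d})$\\
Decide if there are at most $t$ faults&$1\le t\le(p/2)^d$&$\Theta(t^{1-1/d})$\\
Count faults within $1\pm\eps$&$p^{-d/2}\le\eps\le1/2$&
 $\Omega(\eps^{-2+2/d})$, $\Oh(\eps^{-2+2/d}+\log p)$\\\midrule
Locate $t$ wrong keys, origins unknown&$2\le t\le m$, $m$ keys per PE&
 $\Omega(t\log(1+m/t))$\\\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

We write $a..b$ for $\{a,\ldots,b\}$ and $\log$ for $\log_2$. Asymptotic
notation hides factors that depend on the constant $d\ge2$, and $p$ is
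sufficiently large in terms of~$d$. All PEs share a source of random bits, and
no further faults occur while our protocols run.

\paragraph{Cells and Faults}
A \emph{cell} is a tuple $c\in(1..p)^d$. Its $j$-th \emph{holder}, PE~$c_j$,
stores a \emph{share} $x^j_c$. Shares are bit strings of a common, arbitrary
length, and zero shares need not be stored. A cell is a \emph{fault} if
$x^1_c\oplus\dots\oplus x^d_c\ne0$.

For redistribution, take $d=2$. The share $x^1_{(i,j)}$ encodes the input
elements of PE~$i$ that belong at PE~$j$ according to the splitters or the hash
function. The share $x^2_{(i,j)}$ encodes the output elements of PE~$j$ that it
attributes to PE~$i$. The attribution may come from the receive buffers or from
a certificate, and it may itself be wrong. Each lost or spurious element
causes at most one fault. Once a fault is located, its two holders can repair
it without involving anyone else. Larger values of $d$ arise in xor aggregation
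when each key has $d-1$ inputs and one result whose holders know each other, as
in the parity stripes of a storage system.

\paragraph{Tasks}
To \emph{locate} faults, every PE must output the faults of which it is a
holder, under the promise that there are at most $t$ in total. In a
\emph{tolerant check}, PE~1 must decide whether there are at most $t$ faults,
with two-sided error. To \emph{count} faults, PE~1 must estimate their number
within a factor $1\pm\eps$.

\paragraph{Message Passing}
As in~\cite{HS}, communication is single-ported and a message of $k$ bits takes
time $\alpha+\beta k$. An all-reduction of $k$ bits takes time
$\Oh(\beta k+\alpha\log p)$.

\paragraph{Blackboard}
We prove lower bounds in a model with free broadcasts. The PEs write bits on a
board that everyone can read. The board and the shared coins determine who
writes next and when the protocol stops. The \emph{cost} of a protocol is the
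maximum number of bits written. The \emph{complexity} of a task is the least
cost of a protocol that fails with probability at most $1/3$ on every
admissible input. With the coins fixed, the inputs that produce a given
transcript form a product set with one factor per PE.

\paragraph{Information}
Entropy $\mathrm H$, mutual information $\I$, and divergence
$D(\cdot\|\cdot)$ are measured in nats. We write $\kl(q,r)$ for the divergence
between bits with biases $q$ and $r$. We use the chain rules, Pinsker's
inequality $|q-r|\le\sqrt{\kl(q,r)/2}$, and the bound
$\kl(q,\frac12)\le4(q-\frac12)^2$. If the bits $Y_c$ are independent, then
$\I(Y_c;\Pi\mid Y_S)$ can only grow with the set $S\not\ni c$.

\section{Related Work}

Two parties can find $t$ differences between their sets using $\Oh(t)$
words~\cite{MTZ}. Applied to hashes of the shares, this gives the two-party
bounds quoted in the introduction. Mitzenmacher and Pagh~\cite{MP} treat many
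parties with linear sketches whose size is again proportional to~$t$.
Shangguan and Tamo~\cite{ST} study error detection and correction in networks
where each node holds one symbol of a codeword.

Locating errors by row and column checksums goes back at least to
algorithm-based fault tolerance~\cite{HA}. Closest to our upper bound is the
work of Dasarathy et al.~\cite{DSBN}. They recover a $p\times p$ matrix $X$
with at most $\Delta$ nonzeros per row and column from a sketch $AXB^T$ of side
length $\Oh(\sqrt{\Delta p}\log p)$. In our setting, each PE would contribute
that many numbers. Their optimality argument counts dimensions and applies only
to sketches of that form. Searching submatrices for errors is also used to
correct matrix products~\cite{GLLPT,Kun}, and very short hashes are used in
amortized equality testing~\cite{FKNN}. Our algorithm combines these ideas. Its
total communication has no logarithmic factor and does not require the faults
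to be spread.

Many multiparty lower bounds, including those obtained by
symmetrization~\cite{PVZ}, split the players into two parties. Draisma et
al.~\cite{DKW} show by counting that such arguments can be far from tight. The
difficulty that each item is known to two players also arises in distributed
graph sketching. The one-round lower bounds of Nelson and Yu~\cite{NY} and
Assadi et al.~\cite{AKO} exploit, as we do, that a small set of players cannot
say much in total. Our Lemma~\ref{lem:box} is a multidimensional form of the
chain rule argument behind correlation rounding~\cite{RT}. We are not aware of
an earlier lower bound for our problem beyond those given by two-party splits.

Deriving counting lower bounds from the Gap Hamming problem is due to Indyk and
Woodruff~\cite{IW}. Woodruff and Zhang~\cite{WZ} obtain $\Omega(\eps^{-2})$
bits per player for counting distinct elements by message passing, where an
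element may occur at many players. For faulty messages, we find that the
dependence on $\eps$ is $1/\eps$.

\section{Locating Faults}

\begin{thm}\label{thm:upper}
Let $1\le t\le p^d$ and $0<\delta\le1/2$. Up to $t$ faults can be located with
failure probability at most $\delta$, never reporting a correct cell,
\begin{itemize}
\item[(a)] on the blackboard, with
$\Oh\big(p\,(t^{1-1/d}+\log\frac1\delta)\big)$ bits in expectation;
\item[(b)] by message passing, in expected communication time
\[\Oh\big(\beta\,t^{1-1/d}+(\alpha+\beta\Delta\log p)\log^3p\,
\log\tfrac t\delta\big),\]
where $\Delta\ge\max(1,t/p)$ bounds the number of faults held by any one PE.
\end{itemize}
\end{thm}

We may assume that $p$ is a power of two, as each PE can simulate an additional
PE without data. A \emph{block} of level $\ell$ is one of the $2^\ell$ aligned
ranges of $p/2^\ell$ PEs. A \emph{box} of level $\ell$ is a product of $d$ such
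blocks. A box of level $\ell<\log p$ splits into $2^d$ \emph{children}, and a
box of level $\log p$ is a single cell.

To \emph{test} a set of cells with $b$ bits, draw for every cell $c$ a fresh
uniformly random $\mathbb F_2$-linear map $h_c$ from shares to $\{0,1\}^b$. Each
participating PE contributes the xor of the values $h_c(x^j_c)$ over its shares
in the set. The set is \emph{dirty} if the xor of all contributions is nonzero.
A set without faults is never dirty. Any other set is dirty with probability
$1-2^{-b}$. Algorithm~\ref{alg} uses these tests in a sequence of passes.

\renewcommand{\figurename}{Algorithm}
\begin{figure}[ht]
\begin{tabbing}
\qquad\=\qquad\=\qquad\=\kill
\>\textbf{for} $r:=0$ \textbf{to} $\lceil\log(t/\delta)\rceil-1$\\
\>\>$s:=\max(1,t/2^r)$;\quad $\ell_0:=\lceil(\log s)/d\rceil$\\
\>\>renumber the PEs by a fresh random permutation\\
\>\>activate all boxes of level $\ell_0$\\
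\>\>\textbf{for} $\ell:=\ell_0$ \textbf{to} $\log p$\\
\>\>\>test every active box of level $\ell$ with $b_\ell:=\ell-\ell_0+2$ bits\\
\>\>\>\textbf{if} $\ell<\log p$ \textbf{then} activate the children of the
dirty boxes\\
\>\>\>\textbf{else} report the dirty cells and treat their shares as zero from
now on
\end{tabbing}
\caption{Locating up to $t$ faults. Each iteration of the outer loop is a
pass.}\label{alg}
\end{figure}

\begin{lem}\label{lem:pass}
A pass that starts with $f$ unreported faults reports each of them with
probability at least $1/2$. It writes
$\Oh\big(p\,(s^{1-1/d}+fs^{-1/d})\big)$ bits on the blackboard.
\end{lem}
\begin{proof}
A fault is missed only if a box containing it is tested and not found dirty.
This has probability at most $\sum_\ell2^{-b_\ell}\le1/2$. A test at level
$\ell$ costs at most $dp2^{-\ell}b_\ell$ bits. There are $2^{d\ell_0}$ tests at
level $\ell_0$ and at most $2^df$ at each later level. The total is
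$\Oh(p2^{(d-1)\ell_0}+pf2^{-\ell_0})$, and $s^{1/d}\le2^{\ell_0}<2s^{1/d}$.
\end{proof}

\begin{lem}\label{lem:mp}
With $\Delta$ as in Theorem~\ref{thm:upper}, such a pass can be executed by
message passing in expected communication time
$\Oh\big(\beta(s^{1-1/d}+fs^{-1/d})+(\alpha+\beta\Delta\log p)\log^3p\big)$.
\end{lem}
\begin{proof}
For each $j\in1..d$, all members of a block $S$ of the current level know the
list of active boxes whose $j$-th side is $S$. At level $\ell_0$, this list has
length $2^{(d-1)\ell_0}=\Oh(s^{1-1/d})$, which is $\Oh(s/p)\cdot|S|$. At a
later level, its length is at most $2^{d-1}g$, where $g\le2|S|\Delta$ counts
the unreported faults whose $j$-th holder lies in the parent block of~$S$. In
both cases there are $\Oh(\Delta)$ entries per member of~$S$.

Each block computes its contributions to all listed boxes by one all-reduction
and divides the results evenly among its members. Labeling each result with its
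box gives $\Oh(\Delta)$ records of $\Oh(\log p)$ bits per PE. Sort all records
by box using bitonic sort~\cite{Bat} with merge-split steps, which takes time
$\Oh((\alpha+\beta\Delta\log p)\log^2p)$. The $d$ records of a box are now
adjacent and can be combined. Return the verdicts by undoing the sorting steps,
and spread them within each block by a second all-reduction. Every PE can now
form its next lists or, at the last level, output its faults.

It remains to bound the longest list at a level $\ell>\ell_0$. By the random
renumbering, $g$ is a sum of samples drawn without replacement from numbers in
$[0,\Delta]$, with mean $\mu=2f/2^\ell$. Hoeffding's comparison with
independent samples~\cite[Theorem~4]{Hoe} gives
$\E e^{g/\Delta}\le e^{(e-1)\mu/\Delta}$. By Jensen's inequality, the expected
maximum of $g$ over all blocks and all $j$ is at most
$(e-1)\mu+\Delta\ln(dp)$. The all-reductions at this level thus take expected
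time $\Oh(\beta b_\ell(f2^{-\ell}+\Delta\log p)+\alpha\log p)$. Summing over the
levels proves the claim.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:upper})]
By Lemma~\ref{lem:pass}, at most $t/2^r$ faults remain in expectation after
$r$ passes. So the probability that any fault survives all passes is at
most~$\delta$. Moreover, $\E[fs^{-1/d}]\le s^{1-1/d}$ in every pass, and the
values $s^{1-1/d}$ sum to $\Oh(t^{1-1/d}+\log\frac1\delta)$. Parts (a) and (b)
follow from Lemmas~\ref{lem:pass} and~\ref{lem:mp}.
\end{proof}

Taking $\delta=1/20$ and stopping at twenty times the bound in (a) gives a
protocol with worst-case cost $\Oh(pt^{1-1/d})$ and failure probability at most
$1/10$. We call it the \emph{truncated} algorithm.

\section{A Matching Lower Bound}\label{s:lower}

\begin{thm}\label{thm:lower}
For $1\le t\le p^d$, the blackboard complexity of locating up to $t$ faults is
$\Theta(p\,t^{1-1/d})$. The lower bound holds for one-bit shares, and even
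under the promise that no PE holds more than $\Delta_0:=dt/p+(d+1)\log p$
faults.
\end{thm}

\paragraph{Input Distribution}
Let $N:=\lfloor p/(2d)\rfloor$. For a parameter $\tau$ with
$1\le\tau\le\tau_{\max}:=(N/(4d))^d$, put
\[\theta:=\tau/N^d,\qquad a:=\lfloor\tau^{1/d}\rfloor\le N/(4d).\]
Choose $d$ disjoint \emph{classes} of $N$ PEs and number each class $1..N$. Let
$C=(1..N)^d$ be the set of cells whose $j$-th holder lies in class $j$ for
every~$j$. Shares outside $C$ are fixed, and are zero unless stated otherwise.

Put each cell of $C$ into a set $T$ independently with probability $2\theta$.
The shares of a cell in $T$ are independent fair bits. Those of a cell in
$C\setminus T$ are uniformly random subject to having xor zero. Let $F_c$ be
the xor of the shares of $c$, so that $\tau$ faults are expected in $C$. Note
two properties:
\begin{itemize}
\item[(P1)] Given $F$, the shares are independent of $T$.
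\item[(P2)] Given $F$ and $T$, different cells are independent, and any $d-1$
shares of a cell are independent fair bits.
\end{itemize}
Write $Y_c:=x^d_c$. The random input of PE $l$ of class $d$ is $Y_{C_l}$, where
$C_l:=\{c\in C: c_d=l\}$.

\paragraph{The Observer}
In each class $j<d$, independently choose a uniformly random set $A_j$ of $a$
\emph{hidden} PEs. The protocol does not know $A=(A_1,\ldots,A_{d-1})$. Also fix
any set $B$ of PEs of class~$d$; it will be empty until Section~\ref{s:count}.
Define
\[O:=\prod_{j<d}\big((1..N)\setminus A_j\big),\qquad O_l:=O\times\{l\},\qquad
G:=\bigcup_{l\notin B}O_l.\]
The observer's knowledge $W$ consists of the shared coins, $T$, $A$,
$F_{C\setminus G}$, the inputs of all non-hidden PEs of classes $1..d-1$, and
the inputs of the PEs in~$B$. Given $W$, the bits $F_c$ with $c\in T\cap G$ are
independent and fair. The main lemma says that a short transcript reveals few
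of them.

\begin{lem}\label{lem:info}
Let $\Pi$ be the transcript of any blackboard protocol of cost $L$, and let
$\kappa:=\tau^{1/d}L/N$. Then $\I(F_G;\Pi\mid W)\le32\sqrt{\tau\kappa}$.
\end{lem}

The exponent $1-1/d$ comes from the following inequality. Hiding $a$ values in
each of $k$ directions dilutes information by a factor of $(a+1)^k$.

\begin{lem}\label{lem:box}
Let $k=d-1$, let $Z$ be an array of independent fair bits indexed by
$(1..N)^k$, and let $\Pi$ be jointly distributed with $Z$. Then, in expectation
over an independent set $O$ as above,
\[\E_O\sum_{c\in O}\I(Z_c;\Pi\mid Z_{O\setminus\{c\}})\le
\Big(\frac N{a+1}\Big)^{k}\,\I(Z;\Pi).\]
\end{lem}
\begin{proof}
Relabel each of the $k$ axes by an independent random permutation. For
$u\in(1..a+1)^k$, let $O^u:=\prod_j\big(\{u_j\}\cup(a+2..N)\big)$. In terms of
the original labels, $(O^u,u)$ is distributed like $O$ together with a uniformly
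random element of~$O$. Every element of $O^u\setminus\{u\}$ is
lexicographically larger than~$u$. Writing $Z_{>u}$ for all lexicographically
larger entries, we get
\[\sum_{u\in(1..a+1)^k}\I(Z_u;\Pi\mid Z_{O^u\setminus\{u\}})
\le\sum_{u\in(1..N)^k}\I(Z_u;\Pi\mid Z_{>u})=\I(Z;\Pi).\]
So a random element of $O$ contributes at most $\I(Z;\Pi)/(a+1)^k$ in
expectation, and $|O|\le N^k$.
\end{proof}

\begin{proof}[Proof (Lemma~\ref{lem:info})]
It suffices to prove the bound for each value of the shared coins, so assume
that the protocol is deterministic. Let $\Prob$ be the joint distribution of
$T$, $A$, the shares, and $\Pi$. Let $\tilde\Prob$ be the distribution obtained
when the hidden PEs write fresh random bits whenever it is their turn. Fix an
order on $C$, and let $F_{<c}$ denote the bits of $F_G$ that precede~$c$. For
$c\in T\cap G$, define
\[q_c:=\Prob[F_c=0\mid W,\Pi,F_{<c}],\qquad
\tilde q_c:=\tilde\Prob[F_c=0\mid W,\Pi,F_{<c}].\]
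All expectations below refer to $\Prob$. We abbreviate
$\tot{z_c}:=\E\sum_{c\in T\cap G}z_c$. Then
\begin{equation}\label{eq:basic}
\tot1\le2\tau,\qquad\tot{q_c-\tfrac12}=0,\qquad
\I(F_G;\Pi\mid W)=\tot{\kl(q_c,\tfrac12)}.
\end{equation}
We first show that $q_c$ is close to $\tilde q_c$, then that $\tilde q_c$ is
poor at recognizing correct cells, and finally that these two facts force $q_c$
to be close to $1/2$.

\textbf{(1)} Let $V$ be the number of bits written by hidden PEs. Given the
inputs and $A$, the true transcript has probability $1$ under $\Prob$ and
$2^{-V}$ under $\tilde\Prob$. The true transcript does not depend on $A$, and
each PE is hidden with probability at most $a/N$. Hence
$D(\Prob\|\tilde\Prob)=\E V\cdot\ln2\le aL/N\le\kappa$. The chain rule for
divergence gives
\begin{equation}\label{eq:close}
\tot{\kl(q_c,\tilde q_c)}\le\kappa.
\end{equation}

\textbf{(2)} Fix $c\in T\cap G$, let $l=c_d$, and condition on $W$ and
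$F_{<c}$. Consider a cell $c'$ with $c'_d\notin B$. If $c'\in G$, then its
first $d-1$ shares are known. So $Y_{c'}$ is known if $c'\notin T$ or $c'$
precedes $c$, and is a fair bit otherwise. If $c'\notin G$, then one of its
holders is hidden, so $Y_{c'}$ is a fair bit by~(P2). All these fair bits are
independent.

Under $\tilde\Prob$, the probability of a transcript given the inputs is
$2^{-V}$ times a product of indicators, one for each non-hidden PE. The inputs
of the hidden PEs do not occur in it. After conditioning on $\Pi$ as well, the
inputs of class $d$ therefore remain independent. The input $Y_{C_l}$ is uniform
among those that agree with its known bits and with what PE $l$ wrote in~$\Pi$.
Let $\rho_c$ be the resulting distribution of $Y_c$. The known bits of
$Y_{C_l}$ all lie in $O_l\setminus\{c\}$. Hence
\begin{quote}
$\rho_c$ is a function of $T$, $A$, $\Pi$, and $Y_{O_l\setminus\{c\}}$ alone,
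and $\tilde q_c=\rho_c(Y_c)$ whenever $F_c=0$.
\end{quote}

Now return to $\Prob$ and condition only on $F$, $T$, and $A$. By (P2), $Y$ is
uniform. Let $\iota_c$ be the value of
$\I(Y_c;\Pi\mid Y_{O_l\setminus\{c\}})$ under this conditioning. By (P1), it
does not depend on~$T$. Cross-entropy is at least entropy, so
$\E[\ln(1/\rho_c(Y_c))\mid F,T,A]\ge\ln2-\iota_c$. Given $F$ with $F_c=0$, the
cell $c$ lies in $T$ with probability $\theta/(1-\theta)\le2\theta$. Therefore
\[\tot{q_c\ln(2\tilde q_c)}=\tot{\mathbf 1[F_c=0]\,\ln(2\rho_c(Y_c))}
\le2\theta\,\E\sum_{l=1}^N\sum_{c\in O_l}\iota_c.\]
Apply Lemma~\ref{lem:box} to each array $Y_{C_l}$, for each value of $F$. These
arrays are independent given $F$, so
$\sum_l\I(Y_{C_l};\Pi\mid F)\le\I(Y;\Pi\mid F)\le L$. Since
$a+1\ge\tau^{1/d}$, we obtain
\begin{equation}\label{eq:blind}
\tot{q_c\ln(2\tilde q_c)}\le2\theta\Big(\frac N{a+1}\Big)^{d-1}L\le2\kappa.
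\end{equation}

\textbf{(3)} The inequality $u\ln(u/v)\ge u-v$, applied to $u=1-q$ and
$v=1-\tilde q$, and Pinsker's inequality give
\[q\ln(q/\tilde q)\le\kl(q,\tilde q)+|q-\tilde q|
\le\kl(q,\tilde q)+\sqrt{\kl(q,\tilde q)/2}.\]
By \eqref{eq:basic}--\eqref{eq:blind} and the Cauchy--Schwarz inequality, it
follows that $\tot{q_c\ln(2q_c)}\le3\kappa+\sqrt{\tau\kappa}$. The function
$q\ln(2q)$ has second derivative $1/q\ge1$ on $(0,1]$, so
$q\ln(2q)\ge(q-\frac12)+\frac12(q-\frac12)^2$. The linear term sums to zero
by~\eqref{eq:basic}. Thus
\[\I(F_G;\Pi\mid W)\le4\tot{(q_c-\tfrac12)^2}\le8\tot{q_c\ln(2q_c)}
\le24\kappa+8\sqrt{\tau\kappa}.\]
This proves the claim if $\kappa\le\tau$. Otherwise, it follows from
$\I(F_G;\Pi\mid W)\le2\tau$.
\end{proof}

A simple observation covers constant values of $t$.

\begin{lem}\label{lem:all}
Suppose a task has an input such that, for every $i\ne1$, some admissible change
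to the input of PE $i$ alone makes all previously correct outputs of PE~1
incorrect. Then its complexity is at least $(p-1)/3$.
\end{lem}
\begin{proof}
Run both inputs with the same coins. With probability at least $1/3$, both runs
succeed, and then the outputs of PE~1 differ. This requires PE~$i$ to write on
the original input. Sum over~$i$.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:lower})]
The truncated algorithm gives the upper bound. Starting from the zero input and
flipping the last share of cell $(1,\ldots,1,i)$, Lemma~\ref{lem:all} gives a
lower bound of $\Omega(p)$. We may therefore assume that
$\tau:=\min(t/36,\tau_{\max})=\Theta(t)$ is at least~$8$.

Let $B=\emptyset$, so that $K:=\E|T\cap G|=2\tau(1-a/N)^{d-1}\ge\tau$. The
outputs of the non-hidden PEs of class~1 are determined by $W$ and $\Pi$, and
they form a guess for $F_G$. Let $\mathcal E$ be the event that this guess is
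wrong. We bound $\E[\,|T\cap G|\cdot\mathbf1_{\mathcal E}]$ in three parts.
Inputs that satisfy both promises contribute at most $K/3$. Inputs with more
than $t$ faults have $|T|>t$ and contribute at most
$\E|T|^2/t\le6\tau^2/t\le\tau/6$. Finally, the number of faults at a PE is
binomial with mean at most $\tau/N\le\Delta_0/6$. By the Chernoff bound, some
PE exceeds $\Delta_0$ with probability at most $p2^{-\Delta_0}\le p^{-d}$,
which contributes at most~$1$.

Conditioning on whether $\mathcal E$ occurs, as in Fano's inequality, gives
$\mathrm H(F_G\mid W,\Pi)\le(K/3+\tau/6+2)\ln2$. Since
$\mathrm H(F_G\mid W)=K\ln2$,
\[\I(F_G;\Pi\mid W)\ge(\tau/2-2)\ln2\ge(\tau/4)\ln2.\]
Lemma~\ref{lem:info} now gives $\kappa=\Omega(\tau)$, that is,
$L=\Omega(N\tau^{1-1/d})=\Omega(pt^{1-1/d})$.
\end{proof}

\begin{cor}
Suppose a message passing algorithm solves the problem of
Theorem~\ref{thm:lower} in $z$ communication steps, and no PE sends more than
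$y$ bits. Then $y+z\log p=\Omega(t^{1-1/d})$.
\end{cor}
\begin{proof}
In each step, let every PE write its message, if any, on the board, together
with the recipient and the length. This costs $\Oh(p(y+z\log p))$ bits.
\end{proof}

For constant $\delta$, $\Delta=\Delta_0$, and
$\log^{12}p\le t\le p^d/\log^{5d}p$, the coefficient of $\beta$ in
Theorem~\ref{thm:upper}(b) is $\Oh(t^{1-1/d})$. In this range, the bottleneck
communication volume of our algorithm is therefore optimal, up to a constant
factor, among algorithms with $o(t^{1-1/d}/\log p)$ steps.

\section{Further Problems}

\subsection{Counting and Tolerant Checking}\label{s:count}

Before choosing between repair and recomputation, one may want to know how many
faults there are. Comparing their number to a threshold turns out to be as hard
as finding them.

\begin{thm}\label{thm:count}
In the blackboard model:
\begin{itemize}
\item[(a)] For $1\le t\le(p/2)^d$, tolerant checking has complexity
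$\Theta(pt^{1-1/d})$.
\item[(b)] For $p^{-d/2}\le\eps\le1/2$, counting has complexity
$\Omega(p\,\eps^{-2+2/d})$ and $\Oh(p\,(\eps^{-2+2/d}+\log p))$.
\end{itemize}
\end{thm}

The output is now too short for Fano's inequality to help. Instead, we apply
Lemma~\ref{lem:info} from both sides to obtain a two-party protocol that
reveals little information, although it may communicate a lot. We then use the
following result on the Gap Hamming problem.

\begin{thm}[Braverman, Garg, Pankratov, and Weinstein~\cite{BGPW}]\label{thm:ghd}
There is a constant $\eta>0$ with the following property. Suppose a two-party
protocol with private coins and public coins $R$ distinguishes pairs
$u,v\in\{0,1\}^k$ at Hamming distance at most $(k-\sqrt k)/2$ from pairs at
distance at least $(k+\sqrt k)/2$, with error at most $\eta$ on each such pair.
Then, for independent uniform $u$ and $v$, its transcript satisfies
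$\I(v;\Pi\mid u,R)+\I(u;\Pi\mid v,R)=\Omega(k)$.
\end{thm}

\begin{lem}\label{lem:gap}
For every sufficiently large $\tau\le\tau_{\max}$, there is an integer
$\vartheta\in[0,2\tau]$ such that distinguishing at most $\vartheta$ faults in
$C$ from at least $\vartheta+\sqrt\tau/3$ faults in $C$ has complexity
$\Omega(N\tau^{1-1/d})$.
\end{lem}
\begin{proof}
Alice and Bob generate the input distribution of Section~\ref{s:lower} and
simulate a blackboard protocol of cost $L$ on it. They publicly sample its
coins, the set $T$, and random $a$-subsets $A_j$ (for $j<d$) and $B_j$ (for
$j>1$) of class $j$, disjoint where both exist. Alice simulates class~1 except
$A_1$, and all sets $B_j$. Bob simulates class $d$ except $B_d$, and all sets
$A_j$. The inputs of all other PEs are public.

Let $T^*$ be the set of cells in $T$ with no holder in any $A_j$ or $B_j$, and
let $k:=|T^*|$. For each cell of $C\setminus T^*$, the parties publicly sample
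the public shares, the xor of Alice's shares, and the xor of Bob's shares, from
their joint distribution. Each party then privately chooses its shares uniformly
subject to that xor. The parties' inputs $u$ and $v$ are indexed by $T^*$. For
$c\in T^*$, the shares $x^2_c,\ldots,x^{d-1}_c$ are public fair bits, and
\[x^1_c:=u_c,\qquad x^d_c:=v_c\oplus x^2_c\oplus\dots\oplus x^{d-1}_c.\]
Thus $F_c=u_c\oplus v_c$ on $T^*$, and independent uniform $u,v$ give exactly
the required distribution.

Let $R$ be all the public data. Knowing $R$ and the inputs of Alice's PEs is
equivalent to knowing $W$ for $B=B_d$, the bits $F_{G\setminus T^*}$, and the
sets $B_j$. Given all this, $v$ is still uniform. Given $A$ and $B_d$, the other
sets $B_j$ are independent of everything else. The chain rule and
Lemma~\ref{lem:info} yield
\[\I(v;\Pi\mid u,R)\le\I(F_{T^*};\Pi\mid W,F_{G\setminus T^*},B_2,\ldots,B_d)
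\le\I(F_G;\Pi\mid W,B_d)\le32\sqrt{\tau\kappa}.\]
The input distribution is symmetric in the classes. Reversing their order gives
the same bound on $\I(u;\Pi\mid v,R)$.

Let $M:=k/2+\sum_{c\in C\setminus T^*}F_c$, which is public. The number of
faults in $C$ is $M+\operatorname{dist}(u,v)-k/2$. Given the sets $A_j$ and
$B_j$, the variable $M$ is a sum of independent terms with mean $\tau$ and
variance at most $\tau$, and $k$ is binomial with mean at least
$2\tau(1-2a/N)^d\ge\tau$. By Chebyshev's inequality, $|M-\tau|\le2\sqrt\tau$ and
$k\ge\tau/2$ both hold with probability at least $1/2$. Splitting this range of
$M$ into 16 intervals, we find $\mu\in[0,2\tau]$, independent of the protocol,
such that the event
\[\mu\le M\le\mu+\sqrt\tau/4\quad\text{and}\quad k\ge\tau/2\]
has probability at least $1/32$. Put $\vartheta:=\lfloor\mu\rfloor$. On this
event, $\sqrt k/2\ge\sqrt\tau/3$. The two cases of Theorem~\ref{thm:ghd} then
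produce at most $\vartheta$ and at least $\vartheta+\sqrt\tau/3$ faults,
respectively.

Now take a protocol that distinguishes these cases. At a constant factor in
cost, we may assume that it has error at most $\eta$ and writes its answer on
the board. Fix all public data except the protocol's coins to a value in the
above event for which the two information terms sum to at most
$32\cdot64\sqrt{\tau\kappa}$. Theorem~\ref{thm:ghd} gives
$\sqrt{\tau\kappa}=\Omega(\tau)$, and hence $L=\Omega(N\tau^{1-1/d})$.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:count})]
\emph{Lower bounds.} Lemma~\ref{lem:all} covers constant $t$ and $\eps$: start
from an input with exactly $t$ faults or no faults, respectively, in which the
cells $(1,\ldots,1,i)$ are correct. Otherwise, we use Lemma~\ref{lem:gap}.
For~(a), take $\tau=\min(t/2,\tau_{\max})$. At least $p/2$ PEs belong to no
class, so we can plant $t-\vartheta$ fixed faults among their cells. A tolerant
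check then decides whether $C$ contains at most $\vartheta$ faults. For~(b),
take $\tau=\min((15\eps)^{-2},\tau_{\max})=\Theta(\eps^{-2})$. Then
$(1+\eps)\vartheta<(1-\eps)(\vartheta+\sqrt\tau/3)$, so the estimate separates
the two cases.

\emph{Upper bounds.} For (a), run the truncated algorithm. Reject if it reports
more than $t$ cells, or if a two-bit test of all unreported cells is dirty.
This errs with probability at most $1/4$.

For (b), let $f$ be the number of faults. We first obtain a rough estimate in
the manner of Flajolet and Martin~\cite{FM}. For each
$i\in0..\lceil d\log p\rceil$, publicly sample every cell with probability
$2^{-i}$ and test the sample with seven bits. If no sample is dirty, output
zero. Otherwise, let $g=2^i$ for the largest $i$ whose sample is dirty. For
$f\ge1$, the union bound gives $\Prob[g>64f]\le1/32$. The sample with
$i=\max(0,\lfloor\log f\rfloor-3)$ is dirty with probability at least
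$1-e^{-8}-2^{-7}$. So $f/16\le g\le64f$ with probability at least $0.95$.

Now sample cells at rate $\sigma=\min(1,1280/(\eps^2g))$. If $g$ is in the above
range, Chebyshev's inequality shows that the sample contains
$(1\pm\eps)\sigma f=\Oh(\eps^{-2})$ faults with probability at least $0.95$.
Locate them with the truncated algorithm and divide their number by~$\sigma$.
\end{proof}

\subsection{Results Without Origins}

The sort checker of~\cite{HS} sees only the input and the output. In that
setting, a standard two-party argument shows that the dependence on $t$ is
linear.

\begin{prop}
Consider sorting with at most $m$ input keys per PE, where the asserted output
contains $t\le m$ spurious keys and no information on origins. A blackboard
protocol in which the PEs identify their spurious keys with probability at least
$2/3$ has cost at least $\lfloor p/2\rfloor\big(\frac23t\log(1+m/t)-1\big)$.
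\end{prop}
\begin{proof}
Let $h=\lfloor p/2\rfloor$. The asserted output is the sequence $1..hm+t$,
spread evenly over the last $p-h$ PEs. The first $h$ PEs hold uniformly random
disjoint $m$-subsets of these keys as input. Fix $i\le h$, and condition on the
coins and on all inputs except that of PE~$i$. The spurious keys are then a
uniformly random $t$-subset of a known set of $m+t$ keys. The transcript, and
with it the output, is determined by the bits that PE $i$ writes, and these form
a prefix-free code. By Fano's inequality, their expected number is at least
$\frac23\log\binom{m+t}t-1\ge\frac23t\log(1+m/t)-1$. Sum over~$i$.
\end{proof}

\section{Conclusions}

When origins are known, locating $t$ faulty messages of a dense all-to-all
exchange costs $\Theta(\sqrt t)$ bits per PE. Checksums over submatrices
achieve this bound, and neither interaction nor broadcast improves on them by
more than a constant factor. This gives a reason to keep origin information
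until a result has been checked. Our results are asymptotic. We have not
implemented the algorithm or optimized the polylogarithmic terms in
Theorem~\ref{thm:upper}(b).

\subsubsection*{Future Work}
For $d=2$, our lower bounds use exchanges in which a PE has $\Theta(p)$
partners. If each PE has only $m\ll p$ random partners, a few hidden senders no
longer mask most receivers. Are $\Omega(\min(m,\sqrt t))$ bits per PE still
necessary? It is also open whether the optimal volume can be achieved with
only $\Oh(\log p)$ message startups.

\end{document}
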